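\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Downlink Rate--Distortion Function of\\ Strongly Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider federated learning (FL) with smooth and strongly convex losses, stochastic gradients, a lossless uplink, and a server that broadcasts quantized model updates. Earlier work determines the broadcast cost of particular algorithms up to constant factors. Here we characterize the smallest error that any algorithm can attain with a given number of broadcast bits. For $N$ stochastic gradients and $R$ bits in total, we show that the minimax mean squared error in a fixed dimension $d$ is of order $N^{-1}+(N2^R)^{-2/(d+2)}$, for every $R\ge0$ and with no logarithmic gap. We further show that reaching the error of centralized training takes $\frac d2\log_2N+\Theta(d\min\{d,\log N\})$ bits when $d$ and $N$ are large. The first term is exact and does not depend on the condition number. The second is tight up to a factor that depends only on the condition number. The upper bounds are attained by a successive refinement FL (SRFL) algorithm under arbitrary data heterogeneity. The lower bounds allow any encoder and any local training rule.
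\end{abstract}

\section{Introduction}

In federated learning (FL), a parameter server (PS) trains a model on data that remain on a collection of devices \cite{mcmahan}. With $M$ devices, the task is to minimize $F(\theta)=\frac1M\sum_{m=1}^MF_m(\theta)$ over $\theta\in\mathbb R^d$, where device $m$ can evaluate stochastic gradients of its own loss $F_m$. Training lasts $T$ global iterations. In each of them the PS broadcasts a message, and every device evaluates $\tau$ stochastic gradients and reports back, so that $N\triangleq M\tau T$ gradients are used altogether.

The broadcast tells the devices where to evaluate their gradients, and over a wireless link it has to be short. Amiri, G\"und\"uz, Kulkarni and Poor \cite{amiri} proposed the lossy FL (LFL) algorithm, which quantizes the difference between the global model and the devices' last estimate of it. Their main theorem bounds the mean squared distance to the minimizer for smooth, $\mu$-strongly convex losses, gradients of bounded second moment, and a lossless uplink. This bound does not improve with $M$. For step sizes of order $1/t$ it tends to $2(\tau-1)\Gamma/(\mu\tau)$, where $\Gamma\triangleq\min F-\frac1M\sum_m\min F_m$ measures heterogeneity. Moreover, LFL broadcasts at least $2dT$ bits. In this paper we keep the communication model and the error criterion of that theorem, and determine the best trade-off between the error and the number of broadcast bits.

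\paragraph{Related work}
Much stronger guarantees for compressed broadcasting have been obtained since \cite{amiri}, by keeping an uncompressed model at the PS \cite{mcm,ef21p}, by acceleration \cite{twodir}, and by local training with control variates \cite{bicolor}. For stochastic gradients, \cite{he} finds the iteration complexity of zero-respecting algorithms with a worst-case compressor up to logarithmic factors. These works treat the compressor as given. Lower bounds on bits for arbitrary protocols go back to \cite{tl}, and were extended to many devices in \cite{ak}. They count both directions of communication, and say nothing about the downlink when the uplink is free. The corresponding quantized gradient methods \cite{tl,ak,deed} use a number of bits proportional to $d\log(1/\text{error})$, with a coefficient that grows with the condition number.

Two works are closest to ours. Salgia, Gabay, Zhao and Cohen \cite{ceal} obtain order-optimal regret, and hence the centralized error up to logarithmic factors, with $O(d\log N)$ bits in each direction. They assume identical losses and sub-Gaussian noise, and give no lower bound on the number of bits. Salehkaleybar, Sharifnassab and Golestani \cite{oneshot} study one-shot learning, with no downlink and a limited uplink. They show that gradients must then be estimated on a whole grid of points, which leads to dimension-dependent exponents, as in nonparametric regression \cite{stone}. To our knowledge, neither the exact coefficient of $d\log N$ nor the optimal error between these two extremes was known.

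\paragraph{Our contributions}
We introduce a successive refinement FL (SRFL) algorithm and prove a converse that applies to all algorithms. Suppose that root mean squared error $r$ is required, starting from a model within distance $D$ of the minimizer, and let $T_0$ be the order of the number of iterations that the gradient noise alone demands. For small $r$, we show that the optimal number of broadcast bits is
\[
d\log_2(D/r)-\log_2(T/T_0)
\]
up to an additive term that depends only on $d$ and the condition number. Thus each halving of the error costs one bit per coordinate, whatever the condition number, and each doubling of the number of gradients saves one bit in total. This yields the minimax error for every downlink budget. In particular, SRFL reaches the centralized error, with linear speedup in $M$ and no dependence on $\Gamma$, using $(\frac12+o(1))d\log_2T$ bits over the entire training. We also prove that an additive term of order $d\min\{d,\log(D/r)\}$ is unavoidable at this accuracy. It arises because the PS must describe intermediate models before it can know the minimizer.

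Several ingredients are borrowed. Broadcasting the update relative to the devices' estimate is the approach of \cite{amiri}, and shrinking the range of the quantizer goes back to \cite{tl}. We use a Voronoi code \cite{cs} on a lattice of Rogers \cite{rogers}, accelerated stochastic approximation \cite{gl}, a median-type selection \cite{ny}, and evaluation on a grid as in \cite{oneshot}. In the converse, alternating the parts of a hard function between devices follows \cite{as}, and showing each part only with small probability follows \cite{acd,wbss}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathcal B(a)$ for the closed ball of radius $a$ around $0$, and $\Pi_X$ for the projection onto $X$. We let $[n]\triangleq\{1,\dots,n\}$, $[x]^+\triangleq\max\{x,0\}$ and $\log\triangleq\log_2$. The letters $C,c$ denote positive universal constants that may change between occurrences. Constants with a subscript are universal and fixed.

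\section{Successive Refinement Federated Learning (SRFL) Algorithm}

SRFL runs in stages $j=0,\dots,J$. At the start of stage $j$, all parties share an estimate $\hat\theta_j$ and a region $X_j$ around it that should contain the minimizer. The PS locates the minimizer accurately within $X_j$, and then broadcasts a quantized update that defines a smaller region.

The algorithm takes as input a target $r\le D/2$ and the constants $L,\mu,\sigma,D$ of Section~\ref{sec:prelim}. We define $\kappa\triangleq L/\mu$, $\lambda\triangleq\log(2\kappa)$, $\ell\triangleq\log(D/r)$, and
\begin{equation}\label{eq:T0}
T_0\triangleq\frac{\sigma^2}{\mu^2M\tau r^2},\qquad
T_1\triangleq\max\Big\{T_0,\ \frac Dr,\ \sqrt\kappa\lambda\Big\}.
\end{equation}
Note that $T_1=T_0$ for all sufficiently small $r$.

\subsection{Global Model Broadcasting}

The quantizer $Q$ is described in Appendix~\ref{app:quant}, and the following lemma is proved in Appendix~\ref{app:lemq}.

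\begin{lemma}\label{lem:q}
There is a symmetric closed convex set $\V$, with $\mathcal B(1/3)\subseteq\V\subseteq\mathcal B(1)$, such that for every $a>0$ and integer $q\ge3$ the map $Q(\cdot,a,q)$ takes at most $q^d$ values on $a\V$, and
\[
x-Q(x,a,q)\in\frac{a}{q-2}\V\qquad\text{for all }x\in a\V.
\]
\end{lemma}

We set $X_j\triangleq\hat\theta_j+a_j\V$ and $u_j\triangleq a_j/r$, starting from $\hat\theta_0=\theta(0)$ and $a_0=3D$. Let $U\triangleq C_0\kappa^3$ for a large constant $C_0$, and let $W\triangleq\max\{U,(T/T_1)^{1/d}/U\}$. The last stage $J$ is the first index with $u_J\le W$. For $j<J$ we define
\begin{equation}\label{eq:sched}
\log q_j\triangleq3+\Big\lfloor\frac{\log(u_j/W)}{32d}\Big\rfloor,\qquad
a_{j+1}\triangleq\frac{a_j}{q_j}\Big(1+\frac6{q_j}\Big).
\end{equation}
Stage $j$ produces a global model $\theta_j\in X_j$. If $j<J$, the PS broadcasts its quantized update with $d\log q_j$ bits, and all parties set
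\begin{equation}\label{eq:update}
\hat\theta_{j+1}=\hat\theta_j+Q(\theta_j-\hat\theta_j,a_j,q_j).
\end{equation}

\subsection{Local Update Aggregation}

Let $\alpha\triangleq(2\kappa)^{-1/2}$ and $\rho\triangleq1-\alpha/2$. In stage $j$, the PS starts from $x_0=z_0=\hat\theta_j$ and performs the steps $i=0,\dots,s_j-1$ of
\begin{equation}\label{eq:agd}
y_i=\frac{x_i+\alpha z_i}{1+\alpha},\quad
z_{i+1}=\Pi_{X_j}\Big((1-\alpha)z_i+\alpha y_i-\frac\alpha\mu g_i\Big),\quad
x_{i+1}=(1-\alpha)x_i+\alpha z_{i+1}.
\end{equation}
Here $g_i$ estimates the gradient of $F$ at the point nearest to $y_i$ in a \emph{grid}, which is a maximal $h_j$-separated subset of $X_j$ known to all parties. Every point of $X_j$ is within $h_j$ of the grid, and by comparing volumes the grid has at most $(3a_j/h_j)^d$ points.

A \emph{batch} of length $n$ at a point consists of $n$ global iterations, in each of which every device sends the mean of $\tau$ fresh stochastic gradients at that point. The PS averages all these vectors. For $j<J$ we take
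\[
h_j=\frac{a_j}{8\kappa q_j^2},\qquad s_j=\Big\lceil\frac2\alpha\ln(4\kappa q_j^4)\Big\rceil,
\]
and each step uses three batches of length $n_j=\lceil T_1u_j^{-1/2}\rceil$. Among the three averages, $g_i$ is a member of the closest pair. For the last stage we take
\[
h_J=\frac r{8\kappa},\qquad s_J=\Big\lceil\frac2\alpha\ln(16\kappa u_J^2)\Big\rceil,
\]
and $g_i$ is the average of a single batch of length $\lceil32\alpha T_1\rho^{(s_J-1-i)/2}\rceil$.

The batches are collected in one of two modes. In an \emph{interactive} stage, the PS broadcasts the index of the required grid point at every step. In a \emph{silent} stage, the devices run the batches of each step at every grid point, and the PS keeps the ones it needs. Stage $j<J$ is silent if and only if $(24\kappa q_j^2)^d\le u_j^{1/8}$, and stage $J$ is silent if and only if $W>U$. The iterates have the same distribution in both modes. The complete procedure is given in Algorithm~\ref{alg}.

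\begin{algorithm}[t]
\caption{SRFL}\label{alg}
\begin{algorithmic}[1]
\For{$j=0,\dots,J$}
\Statex\hspace{1.5em}$\bullet$ \textbf{Local update aggregation}
\State $x_0=z_0=\hat\theta_j$
\For{$i=0,\dots,s_j-1$}
\State PS collects $g_i$ in the mode of stage $j$ and applies \eqref{eq:agd}
\EndFor
\State $\theta_j=x_{s_j}$
\Statex\hspace{1.5em}$\bullet$ \textbf{Global model broadcasting} (if $j<J$)
\State PS broadcasts $Q(\theta_j-\hat\theta_j,a_j,q_j)$, and all parties apply \eqref{eq:update}
\EndFor
\State PS outputs $\theta(T)=\theta_J$
\end{algorithmic}
\end{algorithm}

\begin{remark}
While $a_j$ is much larger than $r$, rough gradients suffice, and the devices can afford to evaluate them on the whole grid. The condition number then costs gradients but no bits. The factor $1+6/q_j$ in \eqref{eq:sched} is a margin for the quantizer and for the error of the PS. We let $q_j$ grow with the remaining distance to the target, so that the bits spent on these margins have a bounded sum.
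\end{remark}

\section{Convergence Analysis of SRFL Algorithm}

As in the analysis of \cite{amiri}, the PS receives the messages of the devices without loss.

\subsection{Preliminaries}\label{sec:prelim}

Let $\theta^*$ be the minimizer of $F$, and let $F^*\triangleq F(\theta^*)$. We call a problem \emph{admissible} if $\|\theta(0)-\theta^*\|\le D$ and the following assumptions hold.

\begin{assumption}
Each $F_m$ has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}
Each $F_m$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:var}
Device $m$ accesses $F_m$ through calls to a stochastic gradient oracle. A call at $\theta$ returns $\nabla F_m(\theta,\xi)$ for a fresh independent sample $\xi$, where, for some $\sigma>0$,
\[
\E_\xi[\nabla F_m(\theta,\xi)]=\nabla F_m(\theta),\qquad
\E_\xi\|\nabla F_m(\theta,\xi)-\nabla F_m(\theta)\|^2\le\sigma^2.
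\]
\end{assumption}

A second moment bound $G^2$, as used in \cite{amiri}, gives this variance bound with $\sigma=G$. We do not restrict the differences between the losses.

An \emph{$R$-bit scheme} is any procedure of the following form. At iteration $t\in[T]$, the PS broadcasts $R_t$ bits, where the lengths are fixed in advance and $\sum_tR_t\le R$. Each device then makes $\tau$ oracle calls, at points that may depend on all broadcasts so far and on its own earlier answers, and sends an arbitrary message to the PS alone. Finally, the PS outputs $\theta(T)$. Computation, memory, and shared or private randomness are unrestricted. Both LFL and SRFL are such schemes.

\subsection{Convergence Rate}

Our first theorem gives the error and the downlink load of SRFL. It is proved in Appendix~\ref{app:up}.

\begin{theorem}\label{th:up}
There is a universal constant $C_*\ge1$ with the following property. Let $0<r\le D/2$ and $T\ge C_*T_1$. On every admissible problem, SRFL ends within $T$ global iterations and satisfies
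\[
\E\|\theta(T)-\theta^*\|^2\le r^2,
\]
and the total number of bits it broadcasts is at most
\begin{equation}\label{eq:up}
\Big[\,d\ell-\log\frac T{T_1}+C\sqrt\kappa\,\lambda^2\,d\min\{\lambda d,\ell\}\Big]^+.
\end{equation}
\end{theorem}

The converse is proved in Appendix~\ref{app:low}.

\begin{theorem}\label{th:low}
There are universal constants $C,c>0$ with the following property. Let $M\ge3$, $\kappa\ge3$ and $\ell\ge C$. If an $R$-bit scheme satisfies $\E\|\theta(T)-\theta^*\|^2\le r^2$ on every admissible problem, then $T\ge cT_0$ and
\begin{equation}\label{eq:lowa}
R\ge d\ell-\log\frac T{T_0}-Cd.
\end{equation}
If in addition $T\le2^{cd}T_0$, then
\begin{equation}\label{eq:lowb}
R\ge d\ell+c\,d\min\{d,\ell\}-Cd.
\end{equation}
\end{theorem}

Let $\mathcal E(T,R)$ be the infimum, over $R$-bit schemes, of the worst-case value of $\E\|\theta(T)-\theta^*\|^2$. We also define the signal-to-noise ratio $S\triangleq\mu^2D^2N/\sigma^2$.

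\begin{corollary}\label{cor:curve}
Let $M\ge3$ and $\kappa\ge3$. For all sufficiently large $T$, simultaneously for all $R\ge0$,
\begin{equation}\label{eq:curve}
\mathcal E(T,R)\asymp\frac{\sigma^2}{\mu^2M\tau T}+D^2\big(S\,2^R\big)^{-2/(d+2)}.
\end{equation}
The constant in the lower bound is universal, and the one in the upper bound depends only on $d$ and $\kappa$.
\end{corollary}

\begin{proof}
We have $T/T_0=Sr^2/D^2$, so that $d\ell-\log(T/T_0)=(d+2)\ell-\log S$. Let $\bar r\triangleq D\max\{S^{-1/2},(S2^R)^{-1/(d+2)}\}$, which tends to $0$ uniformly in $R$ as $T\to\infty$. Take $r=b\bar r$ with $b=b(d,\kappa)$ large. For large $T$ we have $T_1=T_0$ and $T/T_0\ge b^2\ge C_*$, and \eqref{eq:up} is at most $[R-(d+2)\log b+C\sqrt\kappa\lambda^3d^2]^+\le R$. Conversely, by Theorem~\ref{th:low}, every attainable $r\le2^{-C}D$ satisfies $Sr^2/D^2\ge c$ and $(d+2)\ell\le R+\log S+Cd$. Hence $r\ge c\bar r$.
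\end{proof}

\begin{corollary}\label{cor:second}
Let $M\ge3$, $\kappa\ge3$ and $T\ge C_*\max\{\sqrt S,\sqrt\kappa\lambda\}$, and let $d$ and $S$ exceed a universal constant. The least number $R^*$ of bits with which a scheme attains mean squared error $C_*\sigma^2/(\mu^2N)$ on every admissible problem satisfies
\[
c\,d\min\{d,\log S\}\ \le\ R^*-\frac d2\log S\ \le\ C\sqrt\kappa\,\lambda^3\,d\min\{d,\log S\}.
\]
\end{corollary}

\begin{proof}
Here $T_1=T_0=T/C_*$ and $\ell=\frac12\log(S/C_*)$. Apply \eqref{eq:up} and \eqref{eq:lowb}. For large $d$ and $S$ we have $C_*\le2^{cd}$, and the terms of order $d$ are absorbed.
\end{proof}

Since $S$ is proportional to $T$, the condition on $T$ in Corollary~\ref{cor:second} holds for all large $T$.

\paragraph{Asymptotic convergence analysis}
For $T\ge C_*\sqrt\kappa\lambda$, the smallest $r$ allowed in Theorem~\ref{th:up} gives
\[
\E\|\theta(T)-\theta^*\|^2\le C\Big(\frac{\sigma^2}{\mu^2M\tau T}+\frac{D^2}{T^2}\Big),
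\]
where the PS outputs $\theta(0)$ if no $r\le D/2$ is allowed. The constant is free of $d$, $\kappa$ and $\Gamma$, and $\E[F(\theta(T))]-F^*$ is at most $L/2$ times this bound. As $T\to\infty$ with the other parameters fixed, the load is $\frac d2\log T+O(1)$ bits, in place of the $\Theta(dT)$ bits of LFL. By \eqref{eq:curve}, a budget of $\beta\log T$ bits with $0\le\beta<d/2$ slows the optimal rate to $T^{-2(1+\beta)/(d+2)}$.

\paragraph{Impact of lossy broadcasting}
If the PS knew $\theta^*$ in advance, then $\frac d2\log S+O(d)$ bits would describe it to the statistical accuracy. Corollary~\ref{cor:second} shows that learning $\theta^*$ while describing it costs strictly more. Indeed, for large $d$ and $T$, \eqref{eq:lowb} implies that the error at $R=\frac d2\log S$ is at least $2^{cd}\sigma^2/(\mu^2N)$. The upper constant in \eqref{eq:curve} must therefore grow exponentially with $d$.

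\paragraph{Unequal datasets}
Theorem~\ref{th:up} uses Assumptions 1 and 2 only for $F$, and uses $M$ only through the variance of a batch. It thus holds for $F=\sum_mw_mF_m$, with weighted averaging at the PS and with $M$ replaced by $1/\sum_mw_m^2$.

\section{Conclusion}

We have characterized how the error of strongly convex FL depends on the total number of broadcast bits when the uplink is lossless. The leading term of the optimal load is exact, and the second term at the centralized accuracy is tight for each fixed condition number. We have not determined how the second term depends on $\kappa$, which matters when $d$ is large compared with $\log N$. The results are information-theoretic. SRFL needs the problem constants and solves nearest-point problems in a lattice, and we make no claim about its running time. The converse concerns access through stochastic gradients, and does not cover devices that upload their datasets.

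\appendix

\section{Lattice quantization}\label{app:quant}

We recall the construction of \cite{rogers}. Start from $\Lat=\mathbb Z^d$. As long as some $x\in\frac13\Lat$ has distance at least $1$ from $\Lat$, replace $\Lat$ by the lattice $\Lat\cup(\Lat+x)\cup(\Lat-x)$. Each replacement keeps the minimum distance equal to $1$ and triples the density, so the process stops. The covering radius $\varrho$ of the final lattice satisfies $\varrho\le\varrho/3+1$, and hence $\varrho\le3/2$. We scale this lattice by $2/3$, and denote the result by $\Lat$ and its closed Voronoi cell by $\V$. We define $Q(x,a,q)$ as the point of $\frac a{q-2}\Lat$ nearest to $x$, with ties broken by a fixed rule.

\section{Proof of Lemma \ref{lem:q}}\label{app:lemq}

The lattice has minimum distance $2/3$ and covering radius at most $1$, so $\mathcal B(1/3)\subseteq\V\subseteq\mathcal B(1)$. With $h=a/(q-2)$, the definition of $Q$ gives $x-Q(x,a,q)\in h\V$. For $x\in a\V$ it follows that $Q(x,a,q)\in(q-1)h\V$. This set lies in the interior of the Voronoi cell of $qh\Lat$, so it contains at most one point from each of the $q^d$ cosets of $qh\Lat$ in $h\Lat$. \qed

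\section{Proof of Theorem \ref{th:up}}\label{app:up}

We begin with the guarantee for a single stage.

\begin{lemma}\label{lem:agd}
Suppose that $\theta^*\in X_j$ and $g_i=\nabla F(y_i)+b_i+\zeta_i$ in \eqref{eq:agd}. Assume that $\|b_i\|\le\beta$, that $b_i$ is determined by the past, and that $\zeta_i$ has conditional mean zero and $\E\|\zeta_i\|^2\le\nu_i$. Then
\[
\E\|x_s-\theta^*\|^2\le2\kappa\rho^sa_j^2+\frac{8\beta^2}{\mu^2}+\frac{2\alpha^2}{\mu^2}\sum_{i=0}^{s-1}\rho^{s-1-i}\nu_i.
\]
If $\zeta_i=0$ for all $i$, the bound holds deterministically, with $\nu_i=0$, for any sequence with $\|b_i\|\le\beta$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:agd}.
\end{proof}

Until $C_0$ is fixed below, the constants $C$ do not depend on it. For $j<J$, \eqref{eq:sched} gives
\begin{equation}\label{eq:facts}
8\le q_j\le8(u_j/W)^{1/(32d)},\qquad \frac{u_j}{q_j}\le u_{j+1}\le\frac{u_j}4,\qquad
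s_j\le C\sqrt\kappa(\lambda+\log q_j)\le C\kappa u_j^{1/32}.
\end{equation}
Thus $u_J\ge W/8$ if $J\ge1$, and $u_J\ge1$ in all cases. Since $u_j>U$ for $j<J$, we also have
\begin{equation}\label{eq:sum}
\kappa\sum_{j<J}u_j^{-1/3}\le3\kappa U^{-1/3}=3C_0^{-1/3}.
\end{equation}
By Assumption~\ref{as:var} and \eqref{eq:T0}, the average of a batch of length $n$ has variance at most $\mu^2r^2T_1/n$.

\paragraph{Error}
Fix $j<J$, and let $\delta=\mu a_j/(24q_j^2)$. By Chebyshev's inequality, a batch average is farther than $\delta$ from its mean with probability at most $576q_j^4u_j^{-3/2}$. We say that stage $j$ \emph{fails} if, at some step, this happens for at least two of the three batches used. These batches are independent given the past, so the stage fails with probability at most $10^6s_jq_j^8u_j^{-3}$.

Suppose that $\theta^*\in X_j$ and that stage $j$ does not fail. At every step, the closest pair of averages is at most $2\delta$ apart and has a member within $\delta$ of the mean. Hence
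\[
\|g_i-\nabla F(y_i)\|\le3\delta+Lh_j=\frac{\mu a_j}{4q_j^2}.
\]
Since $\rho^{s_j}\le1/(4\kappa q_j^4)$, Lemma~\ref{lem:agd} gives $\|\theta_j-\theta^*\|\le a_j/q_j^2$. Lemma~\ref{lem:q} and $q_j\ge8$ then yield
\[
\theta^*-\hat\theta_{j+1}\in a_j\Big(\frac3{q_j^2}+\frac1{q_j-2}\Big)\V\subseteq a_{j+1}\V.
\]
As $\theta^*\in X_0$, we conclude that $\theta^*\in X_j$ whenever no stage before $j$ has failed.

Regardless of failures, $\theta_k\in X_k$ for all $k$, and so $\|\hat\theta_{k+1}-\hat\theta_k\|\le\frac76a_k$. If stage $j$ is the first to fail, it follows that $\|\theta(T)-\theta^*\|\le a_j+\frac76\sum_{k\ge j}a_k\le3a_j$. By \eqref{eq:facts} and \eqref{eq:sum}, failures contribute at most
\[
\sum_{j<J}9r^2u_j^2\cdot10^6s_jq_j^8u_j^{-3}\le Cr^2\kappa\sum_{j<J}u_j^{-23/32}\le\frac{r^2}2
\]
to the mean squared error, provided that $C_0$ is large.

Conditionally on any outcome of the earlier stages without a failure, we apply Lemma~\ref{lem:agd} to stage $J$ with $\beta=Lh_J=\mu r/8$ and $\nu_i=\mu^2r^2\rho^{-(s_J-1-i)/2}/(32\alpha)$. Using $1-\sqrt\rho\ge\alpha/4$, the resulting bound is
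\[
\frac{r^2}8+\frac{r^2}8+\frac{\alpha r^2}{16}\sum_{k\ge0}\rho^{k/2}\le\frac{r^2}2.
\]
Therefore $\E\|\theta(T)-\theta^*\|^2\le r^2$.

\paragraph{Number of iterations}
For $j<J$ we have $T_1\ge u_0/3\ge u_j^{1/2}$, so $n_j\le2T_1u_j^{-1/2}$. In either mode, stage $j$ takes at most $3s_jn_ju_j^{1/8}\le C\kappa T_1u_j^{-11/32}$ iterations. By \eqref{eq:sum}, these stages take at most $T_1$ iterations together when $C_0$ is large.

The batch lengths of stage $J$ add up to at most $128T_1+s_J$, where $s_J\le C\sqrt\kappa(\lambda+\log u_J)\le C\kappa T_1$. If the stage is silent, its grid has at most
\[
(24\kappa W)^d=\frac T{T_1}\Big(\frac{24\kappa}U\Big)^d\le\frac{24\kappa T}{UT_1}
\]
points. It then takes at most $C\kappa^2T/U\le T/2$ iterations when $C_0$ is large. We now fix $C_0$. If stage $J$ is interactive, then $u_J\le U$, so $s_J\le C\sqrt\kappa\lambda$, and the stage takes at most $CT_1$ iterations. In both cases the total is at most $T$ when $C_*$ is large.

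\paragraph{Number of bits}
If $J=0$ and stage $0$ is silent, nothing is broadcast. Otherwise, we claim that the updates \eqref{eq:update} cost at most
\begin{equation}\label{eq:updbits}
d\ell-\log(T/T_1)+2d\log U+Cd\min\{d,\ell\}
\end{equation}
bits. If $J=0$, there are no updates, and \eqref{eq:updbits} is nonnegative because $W=U$. If $J\ge1$, \eqref{eq:sched} gives
\[
d\sum_{j<J}\log q_j=d\log\frac{u_0}{u_J}+d\sum_{j<J}\log\Big(1+\frac6{q_j}\Big)
\le d\ell+d\log\frac{24}W+9d\sum_{j<J}\frac1{q_j}.
\]
Here $d\log W\ge\log(T/T_1)-d\log U$ and $U\ge24$. Moreover, $J\le\log u_0\le3\ell$, and $u_j/W\ge4^{J-1-j}$ implies $q_j\ge2^{(J-1-j)/(16d)}$. Thus $\sum_{j<J}1/q_j\le C\min\{d,\ell\}$, which proves the claim.

It remains to count the grid indices. If stage $j<J$ is interactive, then
\[
u_j^{1/8}<(24\kappa q_j^2)^d\le(1536\kappa)^du_j^{1/16},
\]
so $\log u_j\le C\lambda d$ and $\log q_j\le C\lambda$. Including stage $J$, there are therefore at most $C\min\{\lambda d,\ell\}$ interactive stages. Each has at most $C\sqrt\kappa\lambda$ steps, and each index takes at most $C\lambda d$ bits. Adding these bits to \eqref{eq:updbits}, and using $\log U\le C\lambda$, gives \eqref{eq:up}. \qed

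\section{Proof of Lemma \ref{lem:agd}}\label{app:agd}

Let $V_i\triangleq F(x_i)-F^*+\frac\mu2\|z_i-\theta^*\|^2$, $w\triangleq(1-\alpha)z_i+\alpha y_i$ and $e\triangleq b_i+\zeta_i$. From \eqref{eq:agd} we have $y_i=(1-\alpha)x_i+\alpha w$, and hence $x_{i+1}-y_i=\alpha(z_{i+1}-w)$. Smoothness and strong convexity at $y_i$, with $L\alpha^2=\mu/2$, give
\[
F(x_{i+1})\le(1-\alpha)F(x_i)+\alpha F^*-\frac{\alpha\mu}2\|y_i-\theta^*\|^2+\alpha\ip{g_i-e}{z_{i+1}-\theta^*}+\frac\mu4\|z_{i+1}-w\|^2.
\]
Since $\theta^*\in X_j$, the projection satisfies
\[
\alpha\ip{g_i}{z_{i+1}-\theta^*}\le\frac\mu2\big(\|w-\theta^*\|^2-\|z_{i+1}-\theta^*\|^2-\|z_{i+1}-w\|^2\big).
\]
Also, $\|w-\theta^*\|^2\le(1-\alpha)\|z_i-\theta^*\|^2+\alpha\|y_i-\theta^*\|^2$. Combining the three inequalities, we obtain
\begin{align*}
V_{i+1}&\le(1-\alpha)V_i-\frac\mu4\|z_{i+1}-w\|^2-\alpha\ip e{z_{i+1}-\theta^*}\\
&\le(1-\alpha)V_i-\alpha\ip e{w-\theta^*}+\frac{\alpha^2}\mu\|e\|^2.
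\end{align*}
The point $w$ is a convex combination of $x_i$ and $z_i$, so $\frac\mu2\|w-\theta^*\|^2\le V_i$. This implies $|\ip{b_i}{w-\theta^*}|\le V_i/2+\beta^2/\mu$, and therefore
\[
\E V_{i+1}\le\rho\,\E V_i+\frac{2\alpha\beta^2}\mu+\frac{\alpha^2\nu_i}\mu.
\]
No expectation is needed when $\zeta_i=0$. The lemma follows by iterating this bound and using $V_0\le La_j^2$ and $\|x_s-\theta^*\|^2\le2V_s/\mu$. \qed

\section{Proof of Theorem \ref{th:low}}\label{app:low}

We take $\theta(0)=0$ and write $\Lambda\triangleq T/T_0=N\mu^2r^2/\sigma^2$. We construct a random problem whose minimizer is moved by a sequence of perturbations, called levels. Each level after the first can be seen only near the minimizer determined by the preceding ones.

\paragraph{The losses}
Fix a smooth function $\phi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $A\ge1$ and $\|\Delta\|\le5\epsilon$, the function $x\mapsto2\mu\ip\Delta x\phi(\|x\|/(A\epsilon))$ has gradient norm at most $C_1\mu\epsilon$ and Hessian norm at most $C_1\mu/A$, where $C_1$ depends only on $\phi$. Its Hessian vanishes outside the shell $A\epsilon/2<\|x\|<A\epsilon$. We set
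\[
A\triangleq\max\{5C_1,20\},\qquad\gamma\triangleq\frac1{160A},\qquad c_0\triangleq\frac1{256A^2}.
\]
Let $K\in[d]$ satisfy $(400/\gamma)^K\le2^\ell$. Define $\epsilon_0\triangleq D/10$ and $\epsilon_k\triangleq40r\gamma^{k-K}$ for $k\in[K]$, so that $\epsilon_{k+1}\le\gamma\epsilon_k$ for $0\le k<K$. Draw independent vectors $\Delta_k\sim\mathcal N(0,\epsilon_k^2I/d)$ for $0\le k\le K$, and let $\vartheta_k\triangleq\sum_{i<k}\Delta_i$. The levels are
\[
\psi_0(\theta)\triangleq-2\mu\ip{\Delta_0}\theta,\qquad
\psi_k(\theta)\triangleq-2\mu\ip{\Delta_k}{\theta-\vartheta_k}\,\phi\Big(\frac{\|\theta-\vartheta_k\|}{A\epsilon_k}\Big),\quad k\in[K].
\]
Form three disjoint groups of $\lfloor M/3\rfloor$ devices, and let $\omega\triangleq M/\lfloor M/3\rfloor\le5$. The first group holds the even levels below $K$, the second holds the odd levels below $K$, and the third holds level $K$. Any remaining devices hold none. If $H_m$ is the set of levels held by device $m$, we let
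\[
F_m(\theta)=\mu\|\theta\|^2+\omega\sum_{k\in H_m}\psi_k(\theta),\qquad
\nabla F_m(\theta,\xi)=2\mu\theta+\omega\sum_{k\in H_m}\frac{\xi_k}{p_k}\nabla\psi_k(\theta).
\]
The $\xi_k$ are independent Bernoulli variables with means $p_0\triangleq1$ and
\begin{equation}\label{eq:pk}
p_k\triangleq\min\big\{1,\,2^{K-k+1}(5C_1\mu\epsilon_k/\sigma)^2\big\},\quad\text{so that}\quad Np_k\le2^{C_2K}\Lambda,\qquad k\in[K],
\end{equation}
for a constant $C_2\ge1$.

Let $\mathcal A$ be the event that $\|\Delta_k\|\le5\epsilon_k$ for all $k$. Gaussian concentration gives $\Pr(\mathcal A^c)\le(d+1)e^{-8d}\le0.01$. On $\mathcal A$ we have $\|\vartheta_j-\vartheta_k\|\le6\epsilon_k$ for $k<j\le K+1$. For $1\le k<j\le K$, the support of $\psi_j$ thus lies within $7\epsilon_k<A\epsilon_k/2$ of $\vartheta_k$. The shells are therefore disjoint, and $\mu I\preceq\nabla^2F_m\preceq3\mu I$. Near $\vartheta_{K+1}$ we have $\nabla F(\theta)=2\mu(\theta-\vartheta_{K+1})$, so $\theta^*=\vartheta_{K+1}$ and $\|\theta^*\|\le D$. The oracle is unbiased, and level $k\ge1$ adds at most $2^{-(K-k+1)}\sigma^2$ to its variance. Hence the problem is admissible on $\mathcal A$.

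\paragraph{What a scheme must do}
Order the $N$ oracle calls by iteration, then by device, then by local step. For $k\in[K]$, let $I_k$ be the set of calls that are made by a device holding level $k$ and have $\xi_k=1$. A call \emph{hits} level $k$ if it belongs to $I_k$ and its query point is within $A\epsilon_k$ of $\vartheta_k$. The answer to a call that does not hit level $k$ contains no contribution from $\psi_k$.

Let $v_k\triangleq\vartheta_K-\vartheta_k$. We denote by $\mathcal G$ the event that $\mathcal A$ holds and that there are calls $t_1,\dots,t_K$, with query points $y_1,\dots,y_K$, such that
\begin{enumerate}
\item[(i)] for each $k\in[K]$, call $t_k$ hits level $k$, and no earlier call hits a level $j\ge k$;
\item[(ii)] for each $k\in[K-1]$, $\ip{\vartheta_K-y_k}{v_k}\ge\epsilon_k^2/2$.
\end{enumerate}
Condition (ii) expresses that $y_k$ was chosen before the later displacements were known. The next two lemmas show that an accurate scheme makes $\mathcal G$ likely, whereas any single string of broadcast bits makes it very unlikely.

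\begin{lemma}\label{lem:likely}
There is a universal constant $d_0$ such that $\Pr(\mathcal G)\ge1/2$ if either $K=1$, or $d\ge d_0$ and $Np_k\le2^d$ for all $k\in[K]$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:likely}.
\end{proof}

\begin{lemma}\label{lem:count}
Every $R$-bit scheme satisfies
\[
\Pr(\mathcal G)\le2^R\Big(\prod_{k=1}^KNp_k\Big)\Big(\frac{\sqrt eA\epsilon_K}{\epsilon_0}\Big)^de^{-c_0(K-1)d}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

We have $\epsilon_K/\epsilon_0=400\cdot2^{-\ell}$. Whenever Lemma~\ref{lem:likely} applies, the two lemmas and \eqref{eq:pk} give
\begin{equation}\label{eq:master}
R\ge d\ell-Cd+c_0(K-1)d-K\log\Lambda-C_2K^2.
\end{equation}
The choice $K=1$ is allowed for $\ell\ge\log(400/\gamma)$, and it proves \eqref{eq:lowa}. It also gives $1/2\le\Pr(I_1\ne\emptyset)\le2^{C_2}\Lambda$, that is, $T\ge cT_0$.

To prove \eqref{eq:lowb}, assume that $\log\Lambda\le c_0d/8$, and take
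\[
K=\lfloor c_1\min\{d,\ell\}\rfloor,\qquad c_1\triangleq\min\Big\{\frac{c_0}{8C_2},\ \frac1{d_0},\ \frac1{\log(400/\gamma)}\Big\}.
\]
If $K\le1$, then $\min\{d,\ell\}<2/c_1$, and \eqref{eq:lowb} follows from \eqref{eq:lowa} by enlarging $C$. If $K\ge2$, then $K$ is allowed, $d\ge d_0$, and $Np_k\le2^{c_0d/4}\le2^d$. Using $K-1\ge K/2$ in \eqref{eq:master}, we obtain $R\ge d\ell-Cd+c_0Kd/4$. Since $K\ge\frac{c_1}2\min\{d,\ell\}$, this completes the proof. \qed

\section{Proof of Lemma \ref{lem:likely}}\label{app:likely}

For $Z\sim\mathcal N(0,\epsilon^2I/d)$, multiplying the maximum of the density by the volume of a ball gives
\begin{equation}\label{eq:ball}
\sup_y\Pr(\|Z-y\|\le a)\le(\sqrt e\,a/\epsilon)^d.
\end{equation}
Let $\Omega$ collect the randomness of the scheme and the variables $\xi$ of all calls. It determines the sets $I_k$ and is independent of the vectors $\Delta_k$. For $k\in[K]$, let \emph{run $k$} be the execution with the same $\Omega$ in which the levels $k,\dots,K$ are deleted from the oracle. Hits in run $k$ are defined as before. The queries and the output of run $k$ depend only on $\Omega$ and $\Delta_0,\dots,\Delta_{k-1}$. The true execution agrees with run $k$ up to and including the query point of the first call that hits a level $j\ge k$.

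We first show that level $K$ is hit. By Markov's inequality, with probability at least $0.99-0.25$ the event $\mathcal A$ holds and the output is within $2r$ of $\vartheta_K+\Delta_K$. If level $K$ is never hit, the output is that of run $K$. By \eqref{eq:ball} applied to $\Delta_K$, the output of run $K$ is this accurate with probability at most $(\sqrt e/20)^d\le0.1$. Thus, with probability at least $0.64$, the event $\mathcal A$ holds and level $K$ is hit. This proves the lemma for $K=1$.

Next, let $1\le k<j\le K$. Conditioning on everything except $\Delta_k$ and using \eqref{eq:ball}, we see that run $k$ hits level $j$ with probability at most $Np_j(\sqrt eA\gamma)^d\le2^d90^{-d}$. The sum over all pairs is at most $d^245^{-d}\le0.05$. Suppose that none of these events occurs and that level $K$ is hit. Then for each $k$ there is a first call $t_k$ of the true execution that hits a level $j\ge k$. This call has the same query point in run $k$, so it must hit level $k$. This gives (i).

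Finally, for $k\in[K-1]$, let $y_k'$ be the query point of the first call of run $k$ that hits level $k$, and let $y_k'=\vartheta_k$ if there is none. Under (i) we have $y_k'=y_k$. The vector $\vartheta_k-y_k'$ has norm at most $A\epsilon_k$ and is independent of
\begin{equation}\label{eq:vk}
v_k\sim\mathcal N(0,\bar\epsilon_k^2I/d),\qquad\bar\epsilon_k^2\triangleq\sum_{i=k}^{K-1}\epsilon_i^2\in[\epsilon_k^2,2\epsilon_k^2].
\end{equation}
The standard chi-squared and Gaussian tail bounds give
\[
\Pr\big(\|v_k\|^2<\tfrac34\epsilon_k^2\big)\le e^{-d/64},\qquad
\Pr\big(\ip{\vartheta_k-y_k'}{v_k}<-\tfrac14\epsilon_k^2\big)\le e^{-d/(64A^2)}.
\]
Outside these events, $\ip{\vartheta_K-y_k'}{v_k}=\|v_k\|^2+\ip{\vartheta_k-y_k'}{v_k}\ge\epsilon_k^2/2$, which is (ii). Their total probability over all $k$ is at most $2de^{-d/(64A^2)}\le0.05$ for $d\ge d_0$. Hence $\Pr(\mathcal G)\ge0.54$. \qed

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

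Fix $\Omega$, a string $\pi$ of broadcast bits, and calls $(t_1,\dots,t_K)\in I_1\times\dots\times I_K$. All probabilities below are over the vectors $\Delta_k$ with their original distribution. In particular, we do not condition on $\pi$ being the string that the PS sends.

For $k<K$, simulate the device that makes call $t_k$ on its own. Give it the broadcasts $\pi$, and keep only its levels below $k$ in its oracle. Let $Y_k$ be its query point at call $t_k$. This device does not hold level $k-1$, so $Y_k$ is a function of $\Delta_0,\dots,\Delta_{k-2}$, and hence of $\vartheta_1,\dots,\vartheta_{k-1}$. Define $Y_K$ in the same way. The third group holds no level below $K$, so $Y_K$ is a constant.

Suppose that $\mathcal G$ occurs with these calls, and that the PS broadcasts $\pi$. By (i), the simulated device receives the same answers before call $t_k$ as the true one, so $y_k=Y_k$ for all $k$. Consequently, the following events all occur:
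\begin{align*}
\mathcal H_0&\triangleq\big\{\|\vartheta_K-Y_K\|\le A\epsilon_K\big\},\\
\mathcal H_k&\triangleq\big\{\|\vartheta_K-Y_k\|\le2A\epsilon_k,\ \ \|v_{k-1}\|\le6\epsilon_{k-1},\ \ \ip{\vartheta_K-Y_k}{v_k}\ge\epsilon_k^2/2\big\},\quad k\in[K-1].
\end{align*}
We bound their joint probability by revealing the endpoint $\vartheta_K$ first. Let $\mathcal F_k$ be the $\sigma$-field generated by $\vartheta_K$ and $\vartheta_1,\dots,\vartheta_k$, so that $\mathcal H_k\in\mathcal F_k$. By \eqref{eq:ball}, $\Pr(\mathcal H_0)\le(\sqrt eA\epsilon_K/\epsilon_0)^d$.

For $k\in[K-1]$, the vectors $\vartheta_K-Y_k$ and $v_{k-1}$ are $\mathcal F_{k-1}$-measurable. Since $v_{k-1}=\Delta_{k-1}+v_k$, the conditional law of $v_k$ given $\mathcal F_{k-1}$ is Gaussian. In the notation of \eqref{eq:vk}, its mean is $(\bar\epsilon_k^2/\bar\epsilon_{k-1}^2)v_{k-1}$ and its covariance is at most $2\epsilon_k^2I/d$. When the first two conditions of $\mathcal H_k$ hold, this mean has norm at most $12\gamma\epsilon_k$. The inner product in the third condition then has conditional mean at most $24A\gamma\epsilon_k^2\le\epsilon_k^2/4$ and conditional variance at most $8A^2\epsilon_k^4/d$. It follows that
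\[
\Pr(\mathcal H_k\mid\mathcal F_{k-1})\le\exp\Big(-\frac{d}{256A^2}\Big)=e^{-c_0d},
\]
and therefore
\[
\Pr\Big(\bigcap_{k=0}^{K-1}\mathcal H_k\Big)\le\Big(\frac{\sqrt eA\epsilon_K}{\epsilon_0}\Big)^de^{-c_0(K-1)d}.
\]
We take a union bound over the at most $2^R\prod_k|I_k|$ choices of $\pi$ and $(t_1,\dots,t_K)$, and then average over $\Omega$. The sizes $|I_k|$ are independent and $\E|I_k|\le Np_k$, which proves the lemma. \qed

\end{document}
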